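# Graded Access in Participant-Centric Federated Learning: An Optimal Concave Rule for Non-IID Data

Claude

*Autonomous unpublished manuscript*

**Abstract.** In participant-centric federated learning (FL) no money changes hands, so the server can reward a contribution only with access to other contributions. We determine how well this can be done by concave rules when data are non-IID and the server sees only batchsizes. We assume that preferences are convex, that each participant finds some solitary training worthwhile, and that one sample from each of the others is in total worth at most $\Delta$ of her own samples. We give an explicit rule under which pure Nash equilibria exist and all of them lie in the $\beta$-core, where $(\beta-1)e^{\beta/e}=\Delta$. That is, no coalition can make all its members better off once its data are discounted by $\beta$. No rule that is concave in own contribution guarantees a smaller factor for all population sizes. For $K$ participants who value weighted sums of data, with weights in $[0,1]$, the best factor of a concave rule is $e\ln K-\Theta(\ln\ln K)$. The minimum threshold mechanism can lose $\Omega(K)$, and the fair-exchange contract $\Omega(K/\ln K)$, at all their pure equilibria. For logarithmic utilities with polynomially bounded parameters, we also bound each participant's loss along best-response dynamics.

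## 1 Introduction

Federated learning lets many users train models on their combined data without collecting those data in one place. When a broker owns the model, it can pay the users for their work. Huang et al. [1] study the participant-centric case, in which the users want the model themselves and payments are impractical. They show that unconditional sharing leads to free-riding, and they propose to exclude anyone whose batchsize falls below a threshold.

Their mechanism performs well in simulations, but it may have no pure equilibrium and it has no proven efficiency guarantee. The threshold is computed from reported parameters, and the data are assumed to be IID. Truthful reporting and non-IID data are both left open in [1]. Two other money-free schemes, accuracy shaping [2] and the fair-exchange contract [3], also assume a common data distribution.

Non-IID data change the problem. One participant may need the data of a second, who needs those of a third, so the gains from collaboration can depend on long cycles of unequal contributions. The server knows neither the cycles nor the right amounts. Three issues follow.

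The first is whether such gains can be reached at all. *Can one rule, which asks for no reports, make every equilibrium approximately efficient and stable for an unknown pattern of data relevance?*

The second is the cost of providing incentives, since a rule must withhold data in order to have something to offer. *What is the smallest possible loss, and which rule attains it?*

The third is that participants do not know each other's parameters. *Can they reach a high total utility without anyone computing an equilibrium?*

We measure loss by the approximate core. An outcome is in the $\alpha$-core if no coalition can improve on it when the coalition's data count only $1/\alpha$ as much. Our results are the following.

- *Graded-access FL (GAFL) game analysis.* Each participant receives a fraction of every other batch, determined by the ratio of the two batchsizes. Under the three assumptions in the abstract, pure equilibria exist, everyone contributes in them, and all lie in the $\beta$-core, where $(\beta-1)e^{\beta/e}=\Delta$ (Theorems 1 and 2).

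- *Exact optimality.* No concave rule guarantees less than $\beta$ for all population sizes, even if it uses identities and the whole batchsize profile (Theorem 3). Ours is the only concave function of the batchsize ratio that attains $\beta$ (Theorem 4).

- *Utility guarantee and comparison.* For the utility of [1], extended to non-IID weights and with polynomially bounded parameters, $O(\ln\ln K)$ rounds of best responses suffice. Every participant is then within $O(\ln\ln K)$ times her valuation of the most she could get in any outcome that leaves nobody with negative utility (Theorem 5). We also give instances on which the mechanisms of [1] and [3] have nearly linear discounts (Propositions 3 and 4).

Section 2 sets up the model. Sections 3 and 4 analyze the rule and its optimality. Section 5 treats implementation, and Section 6 compares schemes. Sections 7 and 8 cover related work and conclude. Proofs are in the appendices.

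## 2 System Model

There are $K\ge2$ participants. Participant $k$ chooses a batchsize $B_k\in[0,B_k^{max}]$, where $0<B_k^{max}<\infty$. The server returns a model trained on a *bundle* $x\in\mathbb R_+^K$, where $x_j$ is the amount of $j$'s batch that is used. Different participants may receive different bundles. Vector inequalities are coordinatewise, and $\mathbf e_j$ is the $j$th unit vector.

### 2.1 Participant Utility Function

Participant $k$ has utility $U_k(x,b)$ when she contributes $b$ and receives $x$. For $\Delta>0$, an instance is *$\Delta$-admissible* if the following hold for every $k$.

**(A1) Convex preferences.** $U_k$ is continuous, quasi-concave and nondecreasing in $x$. If $U_k(p)>U_k(q)$, then $U_k(tp+(1-t)q)>U_k(q)$ for $0<t\le1$. Both convexity conditions hold whenever $U_k$ is concave.

**(A2) Bounded relevance.** For all $x$, $b$ and $t\ge0$,
$$U_k\Big(x+t\sum_{j\ne k}\mathbf e_j,\;b\Big)\le U_k(x+\Delta t\,\mathbf e_k,\;b).$$

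**(A3) Some training is worthwhile.** $U_k(b\,\mathbf e_k,b)>U_k(0,0)$ for some $b$.

The main examples are the *weighted instances*, which satisfy (A3) and have the form
$$U_k(x,b)=g_k\Big(\sum_j w_{kj}x_j\Big)-c_k(b),\qquad w_{kk}=1,\quad 0\le w_{kj}\le1 .$$
Here $g_k$ is concave, $c_k$ is convex, and both are continuous and nondecreasing. Relevance weights of this kind are used in [4], [5], and we write $W=(w_{kj})$. Assumption (A2) holds whenever $\Delta\ge\max_k\sum_{j\ne k}w_{kj}$, and so always for $\Delta=K-1$.

The model of [1] is the case $w_{kj}\equiv1$ of
$$U_k(x,b)=\theta_k\,g\Big(\sum_jw_{kj}x_j\Big)-A_kb,\qquad g(y)=\ln(1+\sqrt y). \tag{1}$$
Here $\theta_k>0$ is the valuation and $A_k>0$ is the unit training cost at the optimal CPU frequency.

Admissible utilities need not depend on a single weighted sum. For example, let class $i$ have frequency $p_{ji}$ in the data of $j$, and let $k$ value $\sum_i g_{ki}(\sum_jp_{ji}x_j)$. If every class she values has frequency at least $p_{min}$ in her own data, then (A2) holds with $\Delta=(K-1)/p_{min}$.

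### 2.2 Access Rules and Data Discount

An *access rule* is a Borel map that assigns to each profile $B\in\mathbb R_+^K$ bundles $x_k(B)$ with
$$x_{kk}(B)=B_k,\qquad 0\le x_{kj}(B)\le B_j .$$
It may depend on $K$ and $\Delta$, but not on utilities or capacities.

The rule is *monotone* if every $x_{kj}$ is nondecreasing in $B_k$, and *concave* if every $x_{kj}$ is concave in $B_k$. A nonnegative concave function on $[0,\infty)$ is nondecreasing, so concave rules are monotone. Throughout, "equilibrium" means a pure Nash equilibrium of the game with payoffs $U_k(x_k(B),B_k)$.

**Definition 1.** A nonempty coalition $S$ *$\alpha$-blocks* $B$ if there is a profile $B'$ that respects the capacities, vanishes outside $S$, and satisfies
$$U_k(B'/\alpha,\,B'_k)>U_k(x_k(B),B_k)\quad\text{for all }k\in S .$$
If no coalition does so, $B$ is in the *$\alpha$-core*. A rule *guarantees discount $\alpha$* on a class of instances if every equilibrium of every instance in the class is in the $\alpha$-core.

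The coalition has full information, can make binding agreements, and shares everything internally. Its only handicap is the factor $\alpha$. Thus $\alpha=1$ gives the usual core, and the grand coalition gives approximate weak Pareto efficiency.

As a baseline, sharing nothing guarantees discount $1+\Delta$. To see this, apply (A2) to the member with the largest $B'_k$. On weighted instances the baseline is $K$.

## 3 Graded-Access FL Game

### 3.1 Game Formulation in GAFL

Let $\beta=\beta(\Delta)>1$ be the unique solution of
$$(\beta-1)\,e^{\beta/e}=\Delta .$$
Put $L=1+\beta/e$, $\gamma=1-1/L$ and $\tau=e^{1-L}$. Then
$$\Delta\tau=\beta-1,\qquad \tau e^L=e,\qquad \beta+e=eL . \tag{2}$$
Define the access fraction
$$\Phi(t)=\begin{cases}\big(L\,t^{1/L}-\tau t\big)/\beta,&0\le t\le e^L,\\[2pt] 1,&t>e^L.\end{cases}$$

**Game 1 (GAFL Game).**

- *Players:* the $K$ participants.
- *Strategies:* $B_k\in[0,B_k^{max}]$.
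- *Utilities:* $U_k(x_k(B),B_k)$, where $x_{kj}(B)=B_j\,\Phi(B_k/B_j)$ for $j\ne k$, and $x_{kj}(B)=0$ if $B_j=0$.

We call this the *graded rule*. Its marginal incentives take a simple form.

**Proposition 1.** *The function $\Phi$ is continuous, concave and nondecreasing, with $\Phi(0)=0$. For $t>0$ it is continuously differentiable and satisfies*
$$\beta\,\Phi'(t)+\tau=\max\{t^{-\gamma},\tau\}, \tag{3}$$
$$\min\{1,t^{1/L}/e\}\le\Phi(t)\le L\,t^{1/L}/\beta . \tag{4}$$

Appendix A.1 verifies these facts. For large $\Delta$, even a small contributor receives a sizeable fraction of each batch. That fraction nevertheless keeps growing over a very wide range of contributions.

### 3.2 Nash Equilibrium in GAFL

**Theorem 1.** *Under (A1) and (A3), the GAFL game has an equilibrium. In every equilibrium each participant contributes a positive batch and is at least as well off as under her best solitary training.*

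See Appendix A.2 for the proof. Nobody has to be removed to obtain an equilibrium. The next theorem shows that it is also unnecessary to select a good one.

**Theorem 2.** *In a $\Delta$-admissible instance, every equilibrium of the GAFL game is in the $\beta(\Delta)$-core. This remains true if each member $k$ of a deviating coalition also receives $B_j\Phi(B'_k/B_j)$ from every outsider $j$.*

The proof, in Appendix A.3, examines the member with the largest ratio $B'_k/B_k^{\gamma}$. By (3) and (A2), the discounted deviation offers her no better terms than the rule already offers at the margin. The choice of this member does not depend on the utilities, which is why the server needs no information about them.

For weighted instances the discount is $\beta(K-1)$. This is at most $e\ln K$, because $(e\ln K-1)K\ge K-1$ for $K\ge2$.

| $K$ | $10$ | $10^2$ | $10^3$ | $10^6$ |
|---|---|---|---|---|
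| $\beta(K-1)$, rounded | 3.5 | 7.4 | 12.2 | 28.5 |

## 4 Optimality of the Graded Rule

### 4.1 Concave Access Rules

A general rule can treat participants differently, and it can let $x_{kj}$ depend on all the other batchsizes. In large populations neither freedom improves the worst case.

**Theorem 3.** *Let $\Delta>0$, let $n\ge3$ be an integer, and let $K\ge10n^8L(1+\Delta)$. For every concave rule there is a $\Delta$-admissible weighted instance with linear costs that has an equilibrium outside the $e^{-14/n}\beta(\Delta)$-core.*

Appendix B.2 proves this by hiding a cycle of groups in a population with random batchsizes. Each group needs the data of the next. The rule cannot offer strong marginal incentives on all possible cycles, because it can never give away more than a whole batch.

**Corollary 1.**

1. *For each $\Delta>0$, $\beta(\Delta)$ is the smallest discount that concave rules can guarantee on $\Delta$-admissible instances for all $K$.*
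2. *On weighted instances with $K$ participants, the infimum of the discounts that concave rules can guarantee is $e\ln K-\Theta(\ln\ln K)$.*

The shape of $\Phi$ is forced as well.

**Theorem 4.** *Let $\Psi:[0,\infty)\to[0,1]$ be concave. Suppose the rule $x_{kj}=B_j\Psi(B_k/B_j)$ guarantees discount $\beta(\Delta)$ on $\Delta$-admissible weighted instances for all $K$. Then $\Psi=\Phi$.*

Both statements are proved in Appendix B.3. Note that $\Phi(1)\to1/e$ as $\Delta\to\infty$. The optimal ratio rule therefore withholds data even between equal contributors.

### 4.2 Monotone Access Rules

For rules with jumps, such as thresholds, we obtain the same order of growth but not the exact constant.

**Proposition 2.** *For all sufficiently large $K$, no monotone rule guarantees discount $(\ln K)/17$ on weighted instances.*

The proof is in Appendix B.4.

## 5 GAFL Game Based Algorithm Design and Implementation

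### 5.1 Algorithm Design

The following procedure requires each participant to know only her own utility and the announced batchsizes.

**Algorithm 1: Best-response adjustment in GAFL**

1. Start from any feasible profile $B^0$.
2. In round $t=1,2,\dots$, the server announces $B^{t-1}$.
3. Each participant $k$ chooses a best response $B_k^t$ to $B_{-k}^{t-1}$.
4. The server assigns the bundles $x_k(B^t)$ of the graded rule.

For utilities (1), Step 3 is a concave maximization in one variable. Step 4 takes $O(K^2)$ evaluations of $\Phi$.

An *outcome* is a feasible profile $\hat B$ together with a bundle at most $\hat B$ for each participant. Call it *voluntary* if nobody has negative utility. Let $U_k^\dagger$ be the supremum of $k$'s utility over voluntary outcomes. Different participants may attain this benchmark at different outcomes.

**Theorem 5.** *Fix $c\ge1$ and let $K\ge3$. Suppose the utilities have the form (1), with arbitrary weights in $[0,1]$ and $w_{kk}=1$, and suppose that $\theta_k/A_k\ge K^{-c}$ and $1\le B_k^{max}\le K^c$. Use the graded rule with $\Delta=K-1$. There is a constant $C_c$, depending only on $c$, such that in every round $t\ge1+\log_2L$ of Algorithm 1,*
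$$U_k\big(x_k(B^t),B_k^t\big)\ge U_k^\dagger-\theta_k\,(2\ln\ln K+C_c)\quad\text{for all }k .$$
*The same bound holds at every equilibrium.*

Appendix C contains the proof, which does not require the dynamics to converge. Let $TU^*$ be the largest total utility of a voluntary outcome. Summing over $k$ shows that GAFL attains $(1-o(1))\,TU^*$ whenever $TU^*/\sum_k\theta_k$ grows faster than $\ln\ln K$.

### 5.2 Discussion on Implementation and Limitations

**Parameter reporting.** The server uses no valuations, costs, capacities or weights, so none can be misreported. It must be able to verify batchsizes. Our guarantees concern equilibria and myopic best responses, and we do not claim dominant strategies.

**Personalized models.** The server forms a separate aggregate for each participant. We assume that a participant's cost depends on her batchsize and not on the number of recipients. This fits settings in which data collection dominates the cost or uploads can be reused. As with any exclusion scheme, participants must not obtain each other's models for free.

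**Scope.** The lower bounds concern the worst equilibrium of rules that see only batchsizes. They do not cover mechanisms with additional messages. Theorem 5 is asymptotic, and its constant is not optimized.

## 6 Comparison with Other Schemes

The comparisons below are analytic and are proved in Appendix D. They hold at every equilibrium, so equilibrium selection cannot remove the losses.

### 6.1 GAFL versus the Minimum Threshold Mechanism

A *threshold rule* has a threshold $B_{th}\ge0$ and a set of admitted participants. Admitted participants with $B_k\ge B_{th}$ are *members* and share their batches fully. Everyone else trains alone. This covers the two games of [1] and their removal of participants. The next result is unchanged if non-members get zero utility, as they do in [1].

**Proposition 3.** *For every even $K\ge4$ there is an IID instance of (1) such that no equilibrium of any threshold rule is in the $(K/32)$-core. On these instances every such equilibrium has total utility at most $(2/3+o(1))\,TU^*$, while every GAFL equilibrium has $(1-o(1))\,TU^*$.*

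### 6.2 GAFL versus Fair Exchange

The fair-exchange contract [3] is the concave rule $x_{kj}=\min\{B_k,B_j\}$. It was designed for a common distribution, and its efficiency does not extend to asymmetric relevance.

**Proposition 4.** *For every $K\ge3$ there is a weighted instance in which no equilibrium of the fair-exchange contract is in the $\big(\lfloor K/\ln K\rfloor/(4e)\big)$-core.*

## 7 Related Work

**Money-free incentives in FL.** Huang et al. [1] supply the setting and the threshold mechanism. Karimireddy et al. [2] shape accuracy to maximize the amount of IID data collected, and they prove equilibrium existence for a class that includes continuous concave accuracy rules. Hakim et al. [3] are closest to us, since they also study a pairwise rule that depends only on contributions. Their maximal equilibrium is truthfully implementable under enforcement assumptions, and it is Pareto optimal among the profiles of their own game. Our benchmark includes agreements outside the rule. Blum et al. [4] study equilibria with heterogeneous relevance when all data are shared. Earlier, Buragohain et al. [6] combined graded service with a benefit matrix in peer-to-peer systems.

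**Payments and data exchange.** Murhekar et al. [7] and Alkarmi et al. [5] obtain welfare-maximizing equilibria by using payments. Bhaskara et al. [8] and Akrami et al. [9] find reciprocal and core-stable exchanges of existing datasets, with utilities available to the server and no collection cost. For a single excludable public good, Moulin [10] studies serial cost sharing. Dobzinski et al. [11] show that a logarithmic loss in social cost is unavoidable for truthful budget-balanced mechanisms in the binary case.

**Game theory.** Three ideas in our analysis have earlier sources. Elliott and Golub [12], extending Ghosh and Mahdian [13], characterize efficiency by the spectral radius of a benefit matrix and explain the role of cycles. Our largest-ratio argument is the corresponding Collatz–Wielandt comparison. Turning an arbitrary profile into an equilibrium by a choice of linear utilities follows Johari and Tsitsiklis [14]. Relaxing the core by scaling down a coalition's resources is standard in committee selection [15]. To our knowledge, the graded rule and its matching lower bound are new.

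## 8 Conclusion

For $\Delta$-admissible preferences, the best discount that concave access rules can guarantee for all population sizes is the root of $(\beta-1)e^{\beta/e}=\Delta$. A pairwise rule that uses neither money nor reports attains it. On weighted non-IID instances the discount is logarithmic in $K$, while thresholds and fair exchange can have nearly linear discounts.

Two questions remain open. One is the exact constant for monotone rules. The other is the best discount that a dominant-strategy mechanism can guarantee when relevance is private.

## Appendix A: Proofs for Section 3

### A.1 Proof of Proposition 1

By (2), $\Phi(e^L)=(eL-e)/\beta=1$. On $(0,e^L)$ we have $\beta\Phi'(t)=t^{-\gamma}-\tau$. This is decreasing, and it vanishes at $e^L$ because $e^{-\gamma L}=\tau$. This gives (3) and the stated regularity.

For $t\le e^L$ we have $0\le\tau t\le t^{1/L}$. Together with $\beta=e(L-1)$, this gives (4). For $t>e^L$, (4) follows from $eL\ge\beta$. ∎

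### A.2 Proof of Theorem 1

The bundles are continuous in $B$; at $B_j=0$ this follows from $0\le x_{kj}\le B_j$. They are also concave in $B_k$. By (A1), each payoff is therefore continuous in $B$ and quasi-concave in $B_k$. A game with such payoffs and compact intervals as strategy sets has a pure equilibrium, by the Debreu–Fan–Glicksberg theorem [16, Theorem 1.2].

Contributing $b$ yields at least $U_k(b\,\mathbf e_k,b)$, and contributing $0$ yields exactly $U_k(0,0)$. With (A3), this gives the remaining claims. ∎

### A.3 Proof of Theorem 2

Let $B$ be an equilibrium, so that all $B_j>0$. Suppose that $S$ blocks with $B'$ at discount $\beta$, in either sense of the theorem. Then $B'\ne0$, since otherwise each member would get $U_k(0,0)$.

Choose $k$ maximizing $B'_k/B_k^\gamma$. Then $k\in S$ and $b:=B'_k>0$. Let $u$ be her equilibrium utility and $x'$ her bundle in the deviation.

Put $\xi(s)=x_k(s,B_{-k})$ and $v=\xi'(B_k)$. Thus $v_k=1$ and $v_j=\Phi'(B_k/B_j)$ for $j\ne k$. Consider the point
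$$P=\xi(B_k)+(b-B_k)v$$
on the tangent line. Concavity gives $P\ge\xi(b)$, so all coordinates of $P$ are positive. It also gives $\xi(B_k)-B_kv\ge\xi(0)=0$, so $P\ge bv$. Note that $P_k=b$.

For $j\in S\setminus\{k\}$, the choice of $k$ and (3) imply
$$x'_j=\frac{B'_j}{\beta}\le\frac b\beta\Big(\frac{B_k}{B_j}\Big)^{-\gamma}\le bv_j+\frac{b\tau}\beta\le P_j+\frac{b\tau}\beta .$$
For $j\notin S$ we have $x'_j\le\xi_j(b)\le P_j$. By (2), her own coordinate satisfies
$$x'_k+\Delta\frac{b\tau}\beta=\frac b\beta+\frac{b(\beta-1)}\beta=P_k .$$
Monotonicity and (A2), applied with $t=b\tau/\beta$, now give
$$U_k(P,b)\ge U_k(x',b)>u .$$

By continuity, $U_k((1-\eta)P,b)>u$ for some $\eta\in(0,1)$. Let $b_s=(1-s)B_k+sb$, which is feasible for $s\in[0,1]$. Since $P$ has positive coordinates, for small $s>0$ we have
$$\xi(b_s)=(1-s)\xi(B_k)+sP+o(s)\ge(1-s)\xi(B_k)+s(1-\eta)P .$$
By (A1), $U_k(\xi(b_s),b_s)>u$. This is a profitable unilateral deviation, a contradiction. ∎

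## Appendix B: Proofs for Section 4

### B.1 Constructing Blocked Equilibria

**Lemma 1.** *Fix a monotone rule, a profile $B$ with positive coordinates, a weight matrix $W$ and $\alpha>0$. Let $y_k(b)=\sum_jw_{kj}x_{kj}(b,B_{-k})$. Suppose that numbers $s_k>0$ satisfy*
$$y_k(b)-y_k(B_k)\le s_k(b-B_k)\quad\text{for all }b\ge B_k . \tag{5}$$
*Suppose also that a nonzero $z\ge0$ satisfies $(Wz)_k>\alpha s_kz_k$ whenever $z_k>0$. Then some weighted instance with weights $W$ has $B$ as an equilibrium outside its $\alpha$-core. If (5) holds for all $b\ge0$, the costs can be taken linear.*

*Proof.* In general, take $g_k(y)=y$ and $c_k(b)=s_k\max\{0,b-B_k\}$. Upward deviations are unprofitable by (5), and downward deviations are unprofitable by monotonicity.

If (5) holds for all $b\ge0$, take instead
$$g_k(y)=y+2s_k\min\{y,y_k(B_k)\},\qquad c_k(b)=s_kb .$$
Then $B_k$ maximizes both $y_k(b)-s_kb$ and the added term.

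In both cases (A3) holds with $b=B_k$. The profile $B'=Mz$ gives each $k$ in the support of $z$ a discounted utility of at least $M\big((Wz)_k/\alpha-s_kz_k\big)$. For large $M$ this exceeds her equilibrium utility. Finally, choose capacities above both $B_k$ and $Mz_k$. ∎

For a concave rule, let $\sigma_{kj}(B)$ be the right derivative of $x_{kj}$ in $B_k$. For $B_k>0$ it is finite, nonnegative and Borel. Since $0\le x_{kj}\le B_j$ for $j\ne k$,
$$\int_0^\infty\sigma_{kj}(b,B_{-k})\,db\le B_j . \tag{6}$$

**Lemma 2.** *Fix a concave rule, a profile $B$ with positive coordinates, and $0<\alpha\le\beta$. Let $S_1,\dots,S_n$, with $n\ge2$, be disjoint sets of at least $\Delta$ participants each, and put $S_{n+1}=S_1$. Let $\bar\sigma_t$ be the average of $\sigma_{kj}(B)$ over $S_t\times S_{t+1}$. If*
$$\prod_{t=1}^n\frac\alpha\beta\,(\tau+\beta\bar\sigma_t)<1,$$
*then some $\Delta$-admissible weighted instance with linear costs has $B$ as an equilibrium outside its $\alpha$-core.*

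*Proof.* Set $w_{kj}=\Delta/|S_{t+1}|\le1$ for $k\in S_t$ and $j\in S_{t+1}$. Set all other off-diagonal weights to zero.

For $k\in S_t$, let $\sigma_k$ be the average of $\sigma_{kj}(B)$ over $j\in S_{t+1}$, and put $s_k=1+\Delta\sigma_k$. Put $s_k=1$ for the remaining participants. By concavity, (5) holds for all $b\ge0$.

For $k\in S_t$ let $r_k=(\alpha/\beta)(\tau+\beta\sigma_k)>0$. By (2),
$$1+\Delta r_k=\alpha s_k+1-\alpha/\beta\ge\alpha s_k .$$
Let $\bar r_t$ be the average of $r_k$ over $S_t$. Since $\prod_t\bar r_t<1$, there are positive numbers $a_t$, with $a_{n+1}=a_1$, such that $a_{t+1}/\bar r_t>a_t$ for all $t$.

Put $z_k=a_{t+1}/r_k$ for $k\in S_t$, and $z_k=0$ elsewhere. By Jensen's inequality, the average of $z$ over $S_t$ is at least $a_{t+1}/\bar r_t>a_t$. Hence, for $k\in S_t$,
$$(Wz)_k>z_k+\Delta a_{t+1}=(1+\Delta r_k)z_k\ge\alpha s_kz_k .$$
Lemma 1 now applies. ∎

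### B.2 Proof of Theorem 3

**Step 1: a random closed walk.** Let $(Y_1,\dots,Y_n)$ be uniform on the probability simplex, and put $D_t=L(1-nY_t)$. Then $\sum_tD_t=0$, and every partial sum lies in $[-nL,nL]$.

The density of $nY_t$ is $\frac{n-1}{n}(1-s/n)^{n-2}$ on $[0,n]$. The function $e^s(1-s/n)^{n-2}$ is largest at $s=2$, where it is at most $e^{4/n}$. The density of $D_t$ is therefore at most $e^{4/n}p$, where
$$p(d)=\frac{e^{d/L}}{eL}\,\mathbf 1\{d\le L\},\qquad\text{so that}\qquad e^{\gamma d}p(d)=\frac{e^d}{eL}\,\mathbf 1\{d\le L\}. \tag{7}$$

Let $H=n^2L$. Draw $X_1$ uniformly from $[0,H]$, independently of $Y$, and put $X_{t+1}=X_t-D_t$. Then $X_{n+1}=X_1$. Given $Y$, each $X_t$ is uniform on an interval of length $H$. So the density of $(X_t,X_{t+1})$ at $(u,u')$ is at most
$$e^{4/n}\,p(u-u')/H . \tag{8}$$

**Step 2: a random population.** Let $J=[-2nL,\,H+2nL]$, so that $|J|=H(1+4/n)$. Draw the numbers $\ln B_k$ independently and uniformly from $J$, independently of the walk.

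Fix disjoint groups $\mathcal K_1,\dots,\mathcal K_n$ of $m=\lfloor K/n\rfloor$ participants each, with indices taken cyclically. Let $\delta=1/n$ and
$$S_t=\{k\in\mathcal K_t:\ X_t\le\ln B_k\le X_t+\delta\}.$$
Each window lies in $J$. Given the walk, $|S_t|$ is therefore binomial with mean
$$\mu=\frac{m\delta}{|J|}\ge\frac K{5n^4L}\ge2n^4(1+\Delta).$$

Let $\mathcal E$ be the event that $|S_t|\ge(1-1/n)\mu$ for all $t$. Chebyshev's inequality and a union bound give
$$\Pr(\mathcal E)\ge1-n^3/\mu\ge1-1/n .$$
On $\mathcal E$, every $S_t$ has more than $\Delta$ members.

**Step 3: the expected marginal incentive.** Define
$$Z_t=e^{\gamma D_t}\Big(\tau+\frac\beta{\mu^2}\sum_{k\in S_t}\sum_{j\in S_{t+1}}\sigma_{kj}(B)\Big).$$
By (7) and (2),
$$\mathbb E[\tau e^{\gamma D_t}]\le e^{4/n}\,\frac{\tau e^L}{eL}=e^{4/n}\,\frac{e}{eL}.$$

Fix $k\in\mathcal K_t$ and $j\in\mathcal K_{t+1}$, and condition on $B$. The event $\{k\in S_t,\ j\in S_{t+1}\}$ confines $(X_t,X_{t+1})$ to a square of area $\delta^2$. On this square $e^{D_t}\le e^\delta B_k/B_j$. By (7) and (8),
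$$\mathbb E\big[e^{\gamma D_t}\mathbf 1\{k\in S_t,\ j\in S_{t+1}\}\mid B\big]\le\frac{e^{5/n}\delta^2}{eLH}\cdot\frac{B_k}{B_j}.$$

Given $B_{-k}$, the variable $B_k$ has density $1/(|J|b)$ on its range. So (6) gives
$$\mathbb E\big[\sigma_{kj}(B)\,B_k/B_j\big]\le1/|J| .$$
Summing over the $m^2$ pairs and using $\mu=m\delta/|J|$, we obtain
$$\mathbb EZ_t\le e^{4/n}\frac e{eL}+e^{5/n}\frac{|J|}H\cdot\frac\beta{eL}\le e^{9/n}\,\frac{e+\beta}{eL}=e^{9/n}.$$

**Step 4: a blocking cycle.** Since $Z_t\ge0$, some realization in $\mathcal E$ satisfies
$$\frac1n\sum_tZ_t\le e^{9/n}(1-1/n)^{-1}.$$
For this realization, $e^{\gamma D_t}(\tau+\beta\bar\sigma_t)\le(1-1/n)^{-2}Z_t$. The AM–GM inequality and $\sum_tD_t=0$ give
$$\prod_t(\tau+\beta\bar\sigma_t)^{1/n}\le e^{9/n}(1-1/n)^{-3}<e^{14/n}.$$
The last step uses $(1-1/n)^{-1}\le e^{3/(2n)}$ for $n\ge3$. Lemma 2 with $\alpha=e^{-14/n}\beta$ completes the proof. ∎

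### B.3 Proofs of Corollary 1 and Theorem 4

*Corollary 1.* A coalition that blocks at some discount also blocks at every smaller one. Part 1 thus follows from Theorems 2 and 3 as $n\to\infty$.

For Part 2, the defining equation of $\beta$ gives
$$\beta(\Delta)=e\ln\Delta-e\ln\ln\Delta+O(1)\quad\text{as }\Delta\to\infty .$$
Theorem 2 with $\Delta=K-1$ gives the upper bound $e\ln K-e\ln\ln K+O(1)$.

For the lower bound, take $n=\lceil\ln K\rceil$ and $\Delta=K/(\ln K)^{10}$. Then $L=O(\ln K)$, so Theorem 3 applies for large $K$. It gives $e\ln K-11e\ln\ln K-O(1)$. ∎

*Theorem 4.* Let $\Psi'$ be the right derivative, and put $F(d)=\ln(\tau+\beta\Psi'(e^d))$. Since $0\le\Psi'(t)\le1/t$, we have $|F(d)|=O(1+|d|)$.

Let $D$ have the density $p$ in (7), which has mean zero. Jensen's inequality, (7) and (2) give
$$\mathbb EF(D)=\mathbb E\ln\Big[e^{\gamma D}\big(\tau+\beta\Psi'(e^D)\big)\Big]\le\ln\frac{e+\beta\big(\Psi(e^L)-\Psi(0+)\big)}{eL}\le0 .$$
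If $\mathbb EF(D)=0$, both inequalities are equalities. Then $\Psi(0+)=0$, $\Psi(e^L)=1$, and $\tau+\beta\Psi'(t)=t^{-\gamma}$ for almost all $t<e^L$. Hence $\Psi=\Phi$.

Suppose instead that $\mathbb EF(D)<0$. As $n\to\infty$, the common density of the steps $D_t$ in Appendix B.2 converges pointwise to $p$, and it is at most $e^{4/3}p$. By dominated convergence, for large $n$ some closed walk has $\sum_tF(D_t)<0$.

Take $n$ groups of $\lceil\Delta\rceil$ participants, and give everyone in group $t$ the batchsize $e^{X_t}$. Then $\bar\sigma_t=\Psi'(e^{D_t})$. Lemma 2 with $\alpha=\beta$ contradicts the hypothesis. ∎

### B.4 Proof of Proposition 2

Let $\Lambda=\frac12\ln K$ and $a=8/\Lambda$. Draw the numbers $\ln B_k$ independently and uniformly from $[0,\Lambda]$. Call an ordered pair $(k,j)$ of distinct participants *steep* if some $b>B_k$ satisfies
$$x_{kj}(b,B_{-k})-x_{kj}(B)>aB_j\ln(b/B_k).$$
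By monotonicity $b$ may be taken rational, so this event is Borel.

Fix $B_{-k}$ and let $f(u)=x_{kj}(e^u,B_{-k})/B_j$. This function is nondecreasing, with values in $[0,1]$. Every steep value of $\ln B_k$ lies in an open interval $(u_1,u_2)$ with $f(u_2)-f(u_1)>a(u_2-u_1)$.

A compact set of steep values has a minimal finite cover by such intervals. That cover splits into two families of pairwise disjoint intervals, and each family has total length at most $1/a$. The steep values therefore have measure at most $2/a=\Lambda/4$. So each ordered pair is steep with probability at most $1/4$.

Join $k$ and $j$ by an edge if neither order is steep. For some $B$ this graph has at least $K(K-1)/4$ edges. Repeatedly deleting vertices of degree below $(K-1)/4$ leaves a nonempty subgraph of minimum degree at least $(K-1)/4$. Let $S$ be its vertex set. Put $w_{kj}=1$ on its edges, and set the other off-diagonal weights to zero.

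Let $N_k=\sum_{j\ne k}w_{kj}B_j$. Since $\ln(b/B_k)\le(b-B_k)/B_k$, condition (5) holds with $s_k=1+aN_k/B_k$. For $k\in S$ we have $N_k\ge(K-1)/4$ and $B_k\le\sqrt K$. Hence, for large $K$,
$$s_kB_k\le\Big(\frac{4\sqrt K}{K-1}+\frac{16}{\ln K}\Big)N_k<\frac{17}{\ln K}\,N_k .$$
Apply Lemma 1 with $z_k=B_k$ on $S$ and $z_k=0$ elsewhere. ∎

## Appendix C: Proof of Theorem 5

Write $R=K^c$ and $v_k=\theta_k/A_k$. Since $\Delta\ge2$, we have $\beta>1.6>e/(e-1)$, and hence $L\le\beta$. Also
$$K=1+(\beta-1)e^{L-1}\le Le^L\le e^{2L},$$
so $L\ge\frac12\ln K$.

Let
$$h(y)=yg'(y)=\frac{\sqrt y}{2(1+\sqrt y)}=\frac{1-e^{-g(y)}}2 .$$
This function is increasing. For $0<\nu\le1$ we have
$$\frac{g(y)}{2(1+g(y))}\le h(y)\le\frac12,\qquad h(\nu y)\ge\sqrt\nu\,h(y),\qquad g(\nu y)\ge g(y)+\tfrac12\ln\nu . \tag{9}$$

**Step 1: best responses.** Fix $B_{-k}$ and let
$$y(b)=b+\sum_{j\ne k}w_{kj}B_j\Phi(b/B_j),$$
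omitting terms with $B_j=0$. Concavity gives $by'(b)\le y(b)$.

By (2), $1\ge1/\beta+\sum_{j\ne k}w_{kj}\tau/\beta$. Using (3), then (4) and $L\le\beta$, we get
$$by'(b)\ge\frac b\beta+\sum_{j\ne k}w_{kj}B_j\frac{(b/B_j)^{1/L}}\beta\ge\frac{y(b)}\beta .$$

A best response $b$ is positive. It satisfies $v_kg'(y(b))y'(b)\ge1$, with equality unless $b=B_k^{max}$. Therefore
$$A_kb\le\theta_k/2,\qquad\text{and}\qquad b=B_k^{max}\ \text{ or }\ b\ge v_kh(y(b))/\beta . \tag{10}$$

If $b<1$, then $h(y(b))\ge h(b)\ge\sqrt b/4$. So in all cases $b\ge b_0:=(4\beta R)^{-2}$. From round 1 on, all batchsizes lie in $[b_0,R]$. By (4), the access fraction between any two such batchsizes is at least
$$\phi:=e^{-1}(b_0/R)^{1/L}.$$
The bounds $L\ge\frac12\ln K$ and $\beta\le eL$ show that $\ln(1/\phi)$ is bounded in terms of $c$ alone.

**Step 2: comparison with a voluntary outcome.** Fix a voluntary outcome with batchsizes $\hat B$, and let $\hat y=W\hat B$. In this outcome $k$'s utility is at most $\theta_kg(\hat y_k)$, and $\hat B_k\le v_kg(\hat y_k)$.

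Put $C=2\beta(1+g(KR))$ and $\lambda^*=\phi/C^2$. Since $\hat y_k\le KR$, (9) gives
$$v_kh(\hat y_k)/\beta\ge\hat B_k/C . \tag{11}$$

We claim that if $t\ge1$, $0<\lambda\le\lambda^*$ and $B^t\ge\lambda\hat B$, then $B^{t+1}\ge\sqrt{\lambda\lambda^*}\,\hat B$.

Let $b=B_k^{t+1}$. The claim is clear for $k$ if $b\ge\hat B_k$. Otherwise $b=\rho\hat B_k<B_k^{max}$ with $0<\rho<1$. Against $B^t_{-k}$ we then have $y(b)\ge\min\{\rho,\phi\lambda\}\,\hat y_k$. By (9)–(11),
$$\rho\ge\sqrt{\min\{\rho,\phi\lambda\}}\,/\,C .$$
Thus $\rho\ge\min\{C^{-2},\sqrt{\phi\lambda}/C\}=\sqrt{\lambda\lambda^*}$, which proves the claim.

**Step 3: iteration.** We have $B^1\ge\lambda^*(b_0/R)\hat B$. The claim then gives
$$B^t\ge\lambda^*(b_0/R)^{2^{1-t}}\hat B .$$
For $t\ge1+\log_2L$, the right side is at least $\phi\lambda^*\hat B$. The weighted amount of data that $k$ receives is then at least $\phi^3C^{-2}\hat y_k$. By (9) and (10),
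$$U_k\big(x_k(B^t),B_k^t\big)\ge\theta_k\Big(g(\hat y_k)-\ln C-\tfrac32\ln\tfrac1\phi-\tfrac12\Big).$$

Since $\beta\le e\ln K$, the term $\ln C$ is at most $2\ln\ln K$ plus a constant depending on $c$. Taking the supremum over voluntary outcomes proves the bound. An equilibrium is a constant trajectory of Algorithm 1, so the bound holds there too. ∎

## Appendix D: Proofs for Section 6

### D.1 Proof of Proposition 3

Let $w_{kj}=1$, $\theta_k=1$ and $B_k^{max}=K^2$ for all $k,j$. Half of the participants are *expensive*, with $A_k=1$. The others are *cheap*, with $A_k=K^{-2}$.

If the cheap participants contribute $K^2$, the others contribute nothing, and everything is shared, then everyone gets at least $g(K^3/2)-1\ge0$. Nobody can get more than $g(K^3)$. Hence $TU^*=(3/2+o(1))K\ln K$. Theorem 5 with $c=2$ gives the claim for GAFL.

Now fix a threshold rule and an equilibrium. All utilities are nonnegative, since anyone can contribute zero.

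*Case 1: some expensive participant is a member.* Her cost is at most $g(K^3)$, so $B_{th}\le g(K^3)\le K$. Let $Q$ be the members' total batch. If every member contributes exactly $B_{th}$, then $Q\le K^2$. Otherwise some member could lower her batch and remain a member. Then $K^{-2}\le g'(Q)\le1/(2Q)$, and again $Q\le K^2$.

Every utility is therefore at most $g(K^2)=\ln(1+K)$. If the cheap participants contribute $K^2$ each, then at discount $K/32$ each of them gets $\ln(1+4K)-1>\ln(1+K)$. So they block.

*Case 2: no expensive participant is a member.* Each of them gets at most $\max_b(\sqrt b-b)=1/4$. If they contribute $1$ each, then at discount $K/32$ each gets $\ln5-1>1/4$. So they block. The total utility is at most $K/8+(K/2)g(K^3)$.

In both cases the total utility is at most $(1+o(1))K\ln K$. ∎

### D.2 Proof of Proposition 4

Let $q=\lfloor K/\ln K\rfloor$ and $z_k=e^{k/q}$. Take $g_k(y)=y$, $c_k(b)=3\max\{0,b-1\}$ and $B_k^{max}=Kz_K$. Set $w_{kj}=1$ if $j\le k$ or $j=K$, and $w_{kj}=0$ otherwise.

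Suppose that the largest batch in an equilibrium exceeds $1$, and let $k$ be the smallest index attaining it. Lowering $B_k$ by a small $\eta$ saves her $3\eta$. She loses $\eta$ of her own data, at most $\eta$ from participant $K$, and nothing from any $j<k$. This is a profitable deviation. So in every equilibrium all batches are at most $1$ and all utilities are at most $K$.

If $k\ge q$, then $(Wz)_k\ge\sum_{j=k-q+1}^kz_j\ge qz_k/e$. If $k<q$, then
$$(Wz)_k\ge z_K\ge e^{K/q-1}z_k\ge Kz_k/e\ge qz_k/e .$$
At discount $q/(4e)$, the profile $B'=Kz$ therefore gives each $k$ a utility of at least $4Kz_k-3Kz_k>K$. The grand coalition blocks. ∎
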